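\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Herm}{\mathcal{H}_k}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Limit Law for Periodic Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Van Peski showed that for real symmetric random matrices whose wrapped diagonals
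have a fixed period $k$, the empirical spectral measure converges almost surely
to the eigenvalue distribution of a $k\times k$ Gaussian Hermitian ensemble. We
give a short proof which involves no counting. The Fourier transform splits the
matrix into $k\times k$ blocks, one covariance identity shows that all but two of
them are asymptotically distributed as the Gaussian ensemble, and an elementary
concentration estimate gives almost-sure convergence. The proof covers every link
function. It assumes that the independent entries have a common law with mean $0$,
variance $1$ and finite eighth moment, where the original assumes all moments.
\end{abstract}

\maketitle

\section{Introduction}

A large real symmetric matrix with independent standardized entries of a common
law has an approximately semicircular spectrum. Forcing entries to repeat in a
pattern can change this limit: for symmetric circulant matrices it is Gaussian
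\cite{BM}. Kolo\u{g}lu, Kopp and Miller \cite{KKM} studied the intermediate
\emph{$k$-block circulant ensemble}, in which the entries of an $N\times N$
symmetric matrix satisfy $a_{i+k,j+k}=a_{i,j}$, with indices taken modulo $N$.
They found that for fixed $k$ the limit is the eigenvalue distribution of the
$k\times k$ Gaussian Unitary Ensemble (GUE).

Van Peski \cite{VP} extended this to ensembles in which a \emph{link function}
imposes further equalities within each period. The GUE is then replaced by a
$k\times k$ \emph{complex companion ensemble} obeying the same equalities. Both
papers use the method of moments. The proof in \cite{VP} sorts the terms in the
trace of a power by patterns and matchings, determines which survive in the limit,
identifies their number with a Gaussian moment, and checks Carleman's condition.
For almost-sure convergence it appeals to an adaptation of a further counting
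argument, from \cite[Section 6]{HM}.

In this paper we prove Van Peski's theorem without these steps, for entries with
mean $0$, variance $1$ and finite eighth moment (Theorem \ref{thm:main}). After a
change of basis the matrix is a direct sum of $N/k$ blocks of size $k$
(Lemma \ref{lem:fourier}). All but two of the blocks have the covariance of the
companion ensemble up to $O(1/N)$, so the central limit theorem applies to them
(Lemma \ref{lem:clt}). An average over the blocks is a Lipschitz function of the
entries, and is therefore close to its mean (Lemma \ref{lem:conc}). Apart from
basic measure-theoretic probability, the central limit theorem is the only result
quoted in the proof. The companion ensemble appears here as the limiting law of an
actual block of the matrix.

The ingredients have a history. A representation-theoretic explanation of the GUE,
which amounts to this block decomposition, is offered as a heuristic in
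\cite[Section 5.1]{KKM}. The Fourier transform and the central limit theorem were
combined for scalar circulants by Bose and Mitra \cite{BM}, and for matrix-valued
Fourier coefficients on finite groups by Adamczak \cite{Ad}, in both cases for
convergence in probability. The closest argument to ours is that of Meckes
\cite[Theorems 1 and 2]{Me} for non-Hermitian scalar circulants, and we follow its
outline. It obtains almost-sure convergence from Lipschitz concentration, in the
spirit of \cite{GZ}, when the entries are bounded or satisfy a transportation
inequality. What we add is a covariance identity which treats all link functions
at once, and a direct way to the almost-sure statement: we approximate the entries
by smooth functions of Gaussians and apply the rotation argument of Maurey and
Pisier \cite{Pi}. This removes those restrictions on the entries, and needs neither
convexity nor Talagrand's inequality. These devices are standard, and we claim no
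priority for Lemma \ref{lem:conc} itself.

\section{Preliminaries and main theorem}

Fix $k\geq1$, and let $N=nk$ range over its multiples. Rows and columns of an
$N\times N$ matrix are indexed by $\Z/N\Z$, and the position $(i,j)$ lies on the
\textbf{wrapped diagonal} $j-i\in\Z/N\Z$. The symbol $\equiv$ always means
congruence modulo $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for
the Hilbert--Schmidt norm, and $\Herm$ for the real vector space of $k\times k$
Hermitian matrices. The ensembles below are those of \cite{VP}.

\begin{defi}\label{def:real}
A \textbf{$k$-link function} is a function $f$ from $(\Z/k\Z)^2$ to any set; we
evaluate it on $(\Z/N\Z)^2$ by reducing modulo $k$. Let $X$ be a real random
variable with mean $0$ and variance $1$. The ensemble $M_{f,N,X}=(a_{i,j})$ has
entries distributed as $X$, which are independent except for the equalities forced
by the rules
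\begin{enumerate}
\item $a_{i,j}=a_{j,i}$;
\item $a_{i,j}=a_{i',j'}$ if $j-i=j'-i'$ and $f(i,j)=f(i',j')$.
\end{enumerate}
\end{defi}

To record which equalities are forced, let $\sim$ be the equivalence relation on
$(\Z/N\Z)^2$ generated by declaring $(i,j)\sim(i',j')$ whenever
\[
j-i=j'-i'\qquad\text{and}\qquad
\big(\,f(i,j)=f(i',j')\ \text{ or }\ f(j,i)=f(j',i')\,\big).
\]
Transposition $C\mapsto C^T$ permutes the equivalence classes. Hence $a_{i,j}$ and
$a_{i',j'}$ are the same variable if $(i,j)\sim(i',j')$ or $(i,j)\sim(j',i')$, and
are independent otherwise.

We use the same symbol $\sim$ when $N=k$. Reduction modulo $k$ maps each wrapped
diagonal onto a wrapped diagonal, and $f$ depends only on residues. So if
$p,q,p',q'\in\Z/k\Z$ are the residues of $i,j,i',j'\in\Z/N\Z$, then
\begin{equation}\label{eq:reduce}
(i,j)\sim(i',j')\quad\Longleftrightarrow\quad
j-i=j'-i'\ \text{ and }\ (p,q)\sim(p',q').
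\end{equation}

\begin{defi}\label{def:companion}
The \textbf{complex companion ensemble} $\tilde M_{f,N}=(c_{i,j})$ has the same
entry $c_C$ at all positions of each class $C$ of $\sim$. These variables satisfy
$c_{C^T}=\overline{c_C}$ and are otherwise independent. If $C=C^T$ then $c_C$ is a
standard real Gaussian. If not, it is a standard complex Gaussian, so that
$\E|c_C|^2=1$ and $\E c_C^2=0$.
\end{defi}

Thus $\tilde M_{f,N}$ is the centered Gaussian Hermitian matrix with
\begin{equation}\label{eq:companion_cov}
\E\big[c_{i,j}\overline{c_{i',j'}}\big]=\ind{(i,j)\sim(i',j')}.
\end{equation}
Since $c_{i',j'}=\overline{c_{j',i'}}$, these expectations determine all
covariances between real and imaginary parts of entries. The same holds for any
centered Hermitian random matrices.

\begin{exa}
The link function $f(p,q)=p$ gives the $k$-block circulant ensemble. For $N=k$
every class is a single position, and $\tilde M_{f,k}$ is the $k\times k$ GUE.
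\end{exa}

\begin{remark}
In \cite[Definition 2.6]{VP} the entry $c_{i,j}$ is declared real exactly when
$2(j-i)=0$ and $f(i,j)=f(j,i)$. For some $f$ the constraints force more entries to
be real. For example, if $N=k=4$ and $f(0,2)=f(2,0)=f(1,3)\neq f(3,1)$, then
$c_{1,3}=c_{0,2}$ must be real. Definition \ref{def:companion} agrees with that of
\cite{VP} whenever the latter is consistent, and takes such forced entries to be
real in the remaining cases.
\end{remark}

\begin{defi}
The \textbf{empirical spectral measure} of an $m\times m$ Hermitian matrix $A$ with
eigenvalues $\lambda_1,\dots,\lambda_m$ is
$\nu_A=\frac1m\sum_{j}\delta_{\lambda_j/\sqrt m}$. The \textbf{eigenvalue
distribution} of a Hermitian ensemble $M$ is $\mu_M=\E\,\nu_M$.
\end{defi}

The two theorems below contain Theorems 2.10 and 2.11 of \cite{VP}. The second is
the main one.

\begin{theorem}\label{thm:complex}
For every $k$-link function $f$ and every $N=nk$, the matrix
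$\tilde M_{f,N}/\sqrt n$ is unitarily equivalent to a direct sum of $n$ independent
copies of $\tilde M_{f,k}$. In particular
$\mu_{\tilde M_{f,N}}=\mu_{\tilde M_{f,k}}$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $f$ be a $k$-link function, and let $X$ be real with mean $0$, variance $1$ and
$\E X^8<\infty$. For each $N\in k\N$ let $A_N$ have the law of $M_{f,N,X}$, the
joint law of the $A_N$ being arbitrary (for instance the product measure). Then
almost surely $\nu_{A_N}$ converges weakly to $\mu_{\tilde M_{f,k}}$ as
$N\to\infty$.
\end{theorem}

Both rest on the classical block diagonalization of block circulant matrices. Call
$A=(a_{i,j})$ \textbf{periodic} if $a_{i+k,j+k}=a_{i,j}$ for all $i,j$, as is the
case for both ensembles above. Then $a_{p,p+t}$ is well defined for $p\in\Z/k\Z$
and $t\in\Z/N\Z$. For $0\le s<n$ put $\zeta_s=e^{2\pi\sqrt{-1}\,s/N}$, and define
the $k\times k$ \textbf{Fourier block} $H_s=H_s(A)$ by
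\begin{equation}\label{eq:block}
(H_s)_{p,q}=\frac1{\sqrt n}\sum_{\substack{t\in\Z/N\Z\\ t\equiv q-p}}
a_{p,p+t}\,\zeta_s^{\,t}\qquad(p,q\in\Z/k\Z).
\end{equation}

\begin{lemma}\label{lem:fourier}
If $A$ is periodic and Hermitian, then $A/\sqrt n$ is unitarily equivalent to
$H_0\oplus\dots\oplus H_{n-1}$. Consequently each $H_s$ is Hermitian, and
\begin{equation}\label{eq:split}
\nu_A=\frac1n\sum_{s=0}^{n-1}\nu_{H_s},\qquad
\sum_{s=0}^{n-1}\|H_s\|^2=\frac{\|A\|^2}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Define isometries $U_s:\C^{\Z/k\Z}\to\C^{\Z/N\Z}$ by
$(U_sv)_j=n^{-1/2}\zeta_s^{\,j}v_j$, where the index of $v$ is read modulo $k$. The
cyclic shift by $k$ is unitary and acts on the image of $U_s$ as the scalar
$\zeta_s^k$. These $n$ scalars are distinct, so the images are orthogonal, and they
span $\C^{\Z/N\Z}$ by dimension. Finally,
\[
(AU_sv)_j=n^{-1/2}\zeta_s^{\,j}\sum_{t\in\Z/N\Z}a_{j,j+t}\,\zeta_s^{\,t}\,v_{j+t}
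=\sqrt n\,(U_sH_sv)_j.\qedhere
\]
\end{proof}

We will also use the geometric sum
\begin{equation}\label{eq:geom}
\sum_{\substack{t\in\Z/N\Z\\ t\equiv r}}\zeta^t=0
\qquad\text{for every $r$, if }\zeta^N=1\text{ and }\zeta^k\neq1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:complex}]
The Fourier blocks of $\tilde M_{f,N}$ are centered and jointly Gaussian. By
\eqref{eq:companion_cov} and \eqref{eq:reduce},
\[
\E\big[(H_s)_{p,q}\overline{(H_{s'})_{p',q'}}\big]
=\ind{(p,q)\sim(p',q')}\cdot\frac1n\sum_{t\equiv q-p}(\zeta_s/\zeta_{s'})^t .
\]
The last factor is $1$ if $s=s'$, and $0$ otherwise by \eqref{eq:geom}. So the
blocks are independent copies of $\tilde M_{f,k}$, and Lemma \ref{lem:fourier}
applies.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The matrix $A_N$ is determined by its first $k$ rows, so it involves at most
$d:=kN$ independent variables. We may therefore write
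\[
A_N=A(x):=\sum_{\alpha=1}^{d}x_\alpha E_\alpha ,
\]
where the $x_\alpha$ are independent copies of $X$, and $E_\alpha$ is the $0$--$1$
matrix marking the positions of $x_\alpha$ (the zero matrix if $x_\alpha$ is not
used). The $E_\alpha$ are periodic and symmetric, their supports are disjoint, and
each is supported on at most two wrapped diagonals. Hence
\begin{equation}\label{eq:bounds}
|H_s(E_\alpha)_{p,q}|\le\frac{2}{\sqrt n},\qquad\qquad
\|A(u)\|^2\le 2N|u|^2\quad(u\in\R^d).
\end{equation}

We use Lindeberg's central limit theorem \cite[Theorem 27.2]{Bi} in the following
form.

\begin{prop}\label{prop:clt}
Let $x_1,x_2,\dots$ be iid with mean $0$ and variance $1$. For each $N$ let
$(w_\alpha)$ be a finite list of real weights, and suppose that
$\max_\alpha|w_\alpha|\to0$ and $\sum_\alpha w_\alpha^2\to\sigma^2\in[0,\infty)$ as
$N\to\infty$. Then $\sum_\alpha w_\alpha x_\alpha$ converges in law to a centered
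Gaussian of variance $\sigma^2$.
\end{prop}

\begin{lemma}\label{lem:clt}
Let $H_s=H_s(A_N)$. For every bounded continuous $h:\Herm\to\R$,
\[
\lim_{N\to\infty}\E\bigg[\frac1n\sum_{s=0}^{n-1}h(H_s)\bigg]=\E\,h(\tilde M_{f,k}).
\]
\end{lemma}

\begin{proof}
Let $s\notin\{0,n/2\}$, so that $\zeta_s^{2k}\ne1$. By \eqref{eq:block},
\[
\E\big[(H_s)_{p,q}\overline{(H_s)_{p',q'}}\big]
=\frac1n\sum_{t\equiv q-p}\ \sum_{t'\equiv q'-p'}
\E[a_{p,p+t}\,a_{p',p'+t'}]\,\zeta_s^{\,t-t'}.
\]
The expectation on the right is $1$ if the two entries are the same variable and
$0$ otherwise. By \eqref{eq:reduce} they are the same variable exactly when
\[
t'=t\ \text{ and }\ (p,q)\sim(p',q'),\qquad\text{or}\qquad
t'=-t\ \text{ and }\ (p,q)\sim(q',p').
\]
Both alternatives hold for at most two pairs $(t,t')$, since this requires $t'=t$
and $2t=0$. Thus, with an error of modulus at most $2/n$,
\begin{equation}\label{eq:cov}
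\E\big[(H_s)_{p,q}\overline{(H_s)_{p',q'}}\big]
=\ind{(p,q)\sim(p',q')}
+\ind{(p,q)\sim(q',p')}\cdot\frac1n\sum_{t\equiv q-p}\zeta_s^{2t}+O(1/n).
\end{equation}
The second term vanishes by \eqref{eq:geom}. The first is the covariance
\eqref{eq:companion_cov} of $\tilde M_{f,k}$.

Now choose any $s=s(N)\notin\{0,n/2\}$ for each large $N$, and let
$\ell:\Herm\to\R$ be linear. Then $\ell(H_s)=\sum_\alpha w_\alpha x_\alpha$ with
$w_\alpha=\ell(H_s(E_\alpha))$. We have $\max_\alpha|w_\alpha|\to0$ by
\eqref{eq:bounds}, and
$\sum_\alpha w_\alpha^2=\operatorname{Var}\ell(H_s)\to
\operatorname{Var}\ell(\tilde M_{f,k})$ by \eqref{eq:cov}. By Proposition
\ref{prop:clt}, $\ell(H_s)$ converges in law to $\ell(\tilde M_{f,k})$. As $\ell$
is arbitrary, $H_s$ converges in law to $\tilde M_{f,k}$ (the Cram\'er--Wold
device). As $s(N)$ is arbitrary, $\E\,h(H_s)\to\E\,h(\tilde M_{f,k})$ uniformly
over $s\notin\{0,n/2\}$. The at most two remaining blocks contribute $O(1/n)$ to
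the average.
\end{proof}

\subsection{Almost-sure convergence}

It remains to remove the expectation in Lemma \ref{lem:clt}. The next lemma does
this, and has nothing to do with matrices.

\begin{lemma}\label{lem:conc}
Let $x=(x_1,\dots,x_d)$ consist of independent copies of $X$, where
$\E X^8<\infty$. Let $F:\R^d\to\R$ be $C^1$ with $|\nabla F|\le L/\sqrt d$. Then
for every $\eps>0$,
\[
\PP\big(|F(x)-\E F(x)|>4\eps\big)=O(d^{-2}),
\]
with a constant depending only on $L$, $\eps$ and the law of $X$.
\end{lemma}

\begin{proof}
By scaling we may take $L=1$. Using the quantile function of $X$, realize
$x_\alpha=\varphi(z_\alpha)$, where $z=(z_1,\dots,z_d)$ is a standard Gaussian
vector. Since $C^1_c(\R)$ is dense in $L^2$ of the Gaussian measure, there is
$\psi\in C_c^1(\R)$, independent of $d$, with
$\E(\varphi(z_1)-\psi(z_1))^2\le\eps^2$. Put
\[
G(z)=F\big(\psi(z_1),\dots,\psi(z_d)\big),\qquad
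D^2=\frac1d\sum_{\alpha=1}^d\big(\varphi(z_\alpha)-\psi(z_\alpha)\big)^2,
\quad D\geq0 .
\]
Then $|F(x)-G(z)|\le D$ and $(\E D)^2\le\E D^2\le\eps^2$, so
\begin{equation}\label{eq:two_terms}
|F(x)-\E F(x)|\le D+|G(z)-\E G(z)|+\eps .
\end{equation}

The variable $D^2$ is an average of $d$ iid variables with finite fourth moment.
Expanding the fourth power gives $\E(D^2-\E D^2)^4=O(d^{-2})$. By Markov's
inequality,
\begin{equation}\label{eq:D}
\PP(D>2\eps)\le\PP(D^2-\E D^2>3\eps^2)=O(d^{-2}).
\end{equation}

For $G$ we use the Maurey--Pisier argument. We have $|\nabla G|\le B/\sqrt d$ with
$B=\sup|\psi'|$. Let $y$ be an independent copy of $z$. For each $\theta$, the
vectors $z_\theta=z\cos\theta+y\sin\theta$ and
$\dot z_\theta=-z\sin\theta+y\cos\theta$ are independent standard Gaussian vectors,
and
\[
G(y)-G(z)=\int_0^{\pi/2}\nabla G(z_\theta)\cdot\dot z_\theta\,d\theta .
\]
Given $z_\theta$, the integrand is a centered Gaussian of variance at most $B^2/d$,
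so its fourth moment is at most $3B^4/d^2$. Two applications of Jensen's inequality
give
\[
\E\big(G(z)-\E G(z)\big)^4\le\E\big(G(z)-G(y)\big)^4
\le\Big(\frac\pi2\Big)^4\frac{3B^4}{d^2}.
\]
Hence $\PP(|G(z)-\E G(z)|>\eps)=O(d^{-2})$. Together with \eqref{eq:two_terms} and
\eqref{eq:D}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h\in C^1_c(\Herm)$ have Lipschitz constant $K$ with respect to $\|\cdot\|$,
and set $F(x)=\frac1n\sum_s h\big(H_s(A(x))\big)$. By Cauchy--Schwarz,
\eqref{eq:split} and \eqref{eq:bounds},
\[
|F(x+u)-F(x)|\le\frac Kn\sum_{s=0}^{n-1}\|H_s(A(u))\|
\le\frac Kn\|A(u)\|\le\frac{K\sqrt{2k^3}}{\sqrt d}\,|u| .
\]
So Lemma \ref{lem:conc} applies with $L=K\sqrt{2k^3}$ and $d=kN$. Its bound is
summable in $N$. By the Borel--Cantelli lemma and Lemma \ref{lem:clt}, almost surely
\begin{equation}\label{eq:as}
\frac1n\sum_{s=0}^{n-1}h\big(H_s(A_N)\big)\longrightarrow\E\,h(\tilde M_{f,k}).
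\end{equation}

Almost surely, \eqref{eq:as} holds simultaneously for all $h$ in a countable
uniformly dense subset of $C_c^1(\Herm)$, and hence for all continuous $h$ of
compact support. Vague convergence of probability measures to a probability measure
is weak convergence, so on the same event \eqref{eq:as} holds for all bounded
continuous $h$. Given a bounded continuous $g:\R\to\R$, take
$h(H)=\int g\,d\nu_H$, which is bounded and continuous because the eigenvalues
depend continuously on $H$. By \eqref{eq:split}, the convergence \eqref{eq:as} then
reads $\int g\,d\nu_{A_N}\to\int g\,d\mu_{\tilde M_{f,k}}$.
\end{proof}

\begin{remark}
We have shown more than the theorem states. Under its hypotheses, the empirical
measure $\frac1n\sum_s\delta_{H_s(A_N)}$ of the blocks themselves almost surely
converges weakly to the law of $\tilde M_{f,k}$.
\end{remark}

\begin{remark}
A closing remark of \cite{VP} asks what can be said when higher moments are not
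assumed finite. Above, moments beyond the second were used only in \eqref{eq:D}.
The theorem of Hsu and Robbins \cite{HR} states that for iid $W_\alpha$ of finite
variance and any $\eta>0$,
\[
\sum_{d\ge1}\PP\bigg(\Big|\frac1d\sum_{\alpha=1}^dW_\alpha-\E W_1\Big|>\eta\bigg)
<\infty .
\]
If $\E X^4<\infty$, it applies to
$W_\alpha=(\varphi(z_\alpha)-\psi(z_\alpha))^2$ and shows that $\PP(D>2\eps)$ is
summable in $d$. This is all that the Borel--Cantelli step needs, so Theorem
\ref{thm:main} holds with $\E X^4<\infty$ in place of $\E X^8<\infty$. If $X$ is
only assumed to have mean $0$ and variance $1$, the weak law of large numbers gives
$\PP(D>2\eps)\to0$, and the same proof shows that $\nu_{A_N}$ converges weakly to
$\mu_{\tilde M_{f,k}}$ in probability.
\end{remark}

\end{document}
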